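# The Cost of Overlooking Selection Structure in Sequential Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2024) gave conditions for telling selection apart from direct causal relations in a sequence, and argued that an autoregressive model which ignores selection becomes overcomplicated. We determine how far this claim can be made quantitative for linear Gaussian sequences with selection pairs and first-order direct relations. We construct a sequence of length $N$, meeting their conditions with fewer than $N/2$ selection pairs, on which every selection-free model with $kN$ edges loses $\Omega(1/k)$ nats per variable. We then show that no example does better: whatever the number, signs and strengths of the selection pairs, $k$ parents per variable achieve loss $O(1/k)$. Moreover, $O(\varepsilon^{-2}N\log^2N)$ edges reproduce every partial correlation to within $\varepsilon$, for all conditioning sets at once. In matrix terms, every positive definite diagonally dominant matrix has a sparse approximate Cholesky factor in *every prescribed* elimination order. Earlier results choose the order or draw it at random.

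## 1 Introduction

Selection creates dependence without causal influence. A composer who keeps only the drafts in which two distant bars agree makes those bars dependent, although neither was generated from the other. An analyst who overlooks this has to explain the dependence by edges from earlier variables to later ones.

Zheng et al. (2024) ask whether such an explanation can work well. They give structural conditions and an algorithm for separating selection pairs from direct relations by conditional independence (CI) tests. They conclude that overlooking selection can make an autoregressive model needlessly complex and costly to train. Their theorems concern exact independences, however. The natural improvement would say that every *small* selection-free model is *far* from the data. How strong can such a statement be?

Other work on selection also studies exact constraints, including inequalities and polynomial identities (Lauritzen, 1999; Armen & Evans, 2018), covariance ranks (Dai et al., 2025) and model equivalence (Carey et al., 2025). The closest quantitative results concern sparse Cholesky factors, which are the same objects as sparse Gaussian autoregressions (Vecchia, 1988). For diagonally dominant matrices, Lee et al. (2015) obtain factors of linear size in an order that their algorithm chooses, and Kyng & Sachdeva (2016) obtain nearly linear size in a random order. Recent papers refine the sampling rule used at each elimination (Baumann et al., 2026; Chaitanya et al., 2026). Schäfer et al. (2021) treat elliptic fields in a coarse-to-fine order. In sequential data, time dictates the order, and we know of no earlier nearly linear bound in that case. The regression bounds of Kelner et al. (2020) need no condition number, but they grow with the degree, which can be of order $N$ once the future is marginalized out.

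In this paper, we show that the worst-case loss per variable is of order exactly $1/k$. Theorem 1 gives the example, and Theorem 2, our main result, shows that it cannot be beaten. Theorem 3 constructs a nearly linear selection-free model that imitates all partial correlations simultaneously. We also mark the boundary of these results (Proposition 1) and bound the amount of data needed by a learner that ignores selection (Corollary 1).

## 2 Preliminaries

The causal graph is acyclic and has observed variables $\mathbf X=(X_1,\dots,X_N)$ with $N\ge2$, latent confounders $\mathbf C$, and childless selection variables $\mathbf S$. An edge $X_i\to X_j$ requires $i<j$. It is a *direct relation*, of *first order* if $j=i+1$ and of *higher order* otherwise. Two observed parents of one selection variable form a *selection pair*.

**Definition 1** (Gaussian Selection Model). Each variable in $\mathbf X\cup\mathbf C$ is a linear function of its parents plus independent, centered, nondegenerate Gaussian noise. Each selection variable equals $1$ with probability $\exp(-\ell^2/2)$, where $\ell$ is a linear form in its parents. The data distribution $P$ is the law of $\mathbf X$ given that all selection variables equal $1$.

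This is the same as conditioning linear Gaussian selection variables on zero. Thus $P$ is a centered Gaussian, with covariance $\Sigma_P$.

**Definition 2** (Selection-Free Model). A selection-free model is a law $Q=\prod_tQ_t(x_t\mid x_{A_t})$ with parent sets $A_t\subseteq\{1,\dots,t-1\}$ and arbitrary kernels $Q_t$. It has $\sum_t|A_t|$ edges.

Write $\sigma_t^2=\operatorname{Var}(X_t\mid X_{<t})$, with variances taken under $P$. The chain rule for the Kullback–Leibler divergence gives

$$
\mathrm{KL}(P\|Q)\ \ge\ \frac12\sum_t\log\frac{\operatorname{Var}(X_t\mid X_{A_t})}{\sigma_t^2},\tag{1}
$$

with equality when each $Q_t$ is the corresponding conditional of $P$. Every term is nonnegative.

Our examples meet the hypotheses of Theorem 1 of Zheng et al. (2024), which we now restate. Two variables are *linked* if they form a selection pair or a direct relation.

**Definition 3** (Admissible Model). A model is admissible if it is faithful, has no latent confounders, and satisfies the following for $i<j$.

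1. For a selection pair $(X_i,X_j)$, we have $j>i+1$, $X_{j-1}$ is linked to $X_j$, $X_i$ is not linked to $X_{j+1}$, and $X_j$ has at most one higher-order parent. If $j=i+2$, the edge $X_i\to X_{i+1}$ is absent.
2. For a direct relation $X_i\to X_j$, $X_{j-1}$ is linked to $X_j$. If $X_j$ is in a selection pair, $X_i$ is not linked to $X_{j-1}$. If $j=i+2$, $X_i$ is not linked to $X_{j+1}$.

## 3 Cost of Overlooking Selection Structure

How many direct relations does it take to imitate selection? We measure accuracy first by likelihood (Section 3.1) and then by CI tests (Section 3.2). After that, we consider higher-order direct relations (Section 3.3) and fitting from samples (Section 3.4).

### 3.1 Cost in Likelihood

**Condition 1** (Pairwise Structure). Each variable in $\mathbf X\cup\mathbf C$ has at most one parent, and each selection variable has at most two.

**Theorem 1.** *For every $N\ge156$ there is an admissible Gaussian selection model satisfying Condition 1 with the following properties. All direct relations are of first order, and each variable is in at most one selection pair. For every integer $1\le k\le N/156$, every selection-free model $Q$ with at most $kN$ edges has*

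$$\mathrm{KL}(P\|Q)\ \ge\ \frac{N}{700\,k}.$$

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every Gaussian selection model satisfying Condition 1 and every integer $k\ge1$, some linear Gaussian selection-free model $Q$ with at most $k$ parents per variable has*

$$\mathrm{KL}(P\|Q)\ \le\ \frac{C_0N}{k}.$$

**Proof (Intuition and Sketch).** The complete proofs are in Appendices A.1–A.3. In Theorem 1, each variable in the first half is selected to agree with one position of a nearly constant chain in the second half. The first half then consists of noisy readings of a level that has not yet been observed. With $k$ parents, that level can be estimated only to variance about $1/k$.

For Theorem 2, we represent $P$ by an electrical network. The best prediction of $X_t$ is an average of signed earlier variables, weighted by where a random walk from $t$ first meets the past. Sampling $k$ terms of this average costs $\tau_t^2/k$, where $\tau_t$ measures the mean distance to the landing point. A single $\tau_t^2$ can be of order $N$. The key inequality is that nevertheless

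$$\sum_t\tau_t^2=O(N)\quad\text{in every order.}$$

The difficulty is that $\tau_t$ is a sum of positive terms, while the energy of the network controls only sums with cancellation. We first show that the energy also controls the jumps of a function across zero. We then recover all distances from such jumps, using random functions whose energies decrease geometrically.

**Discussion on Assumptions.** Condition 1 allows any first-order chain together with any of the $\binom N2$ selection pairs, at arbitrary strengths. The upper bounds in this paper use only one consequence of it: after rescaling the variables, the precision matrix is diagonally dominant. They therefore hold for every walk-summable Gaussian model (Malioutov et al., 2006), in every order. We have not optimized $C_0$, and the proof gives $10^8$. Selection by a threshold, as in the simulations of Zheng et al. (2024), produces non-Gaussian data and is not covered.

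**Implications.** Suppose a loss of $\gamma$ nats per variable is acceptable. Overlooking selection can force order $1/\gamma$ parents per variable, even when the true graph has bounded degree. Under Condition 1 it never forces more, however long the sequence is.

### 3.2 Cost in Conditional Independence Tests

A small average loss could hide a few conspicuous dependences, and a CI test needs only one. Let $z_P(i,j\mid A)$ be the inverse hyperbolic tangent of the partial correlation of $X_i$ and $X_j$ given $X_A$. This is the quantity estimated by Fisher's $z$-test, which Zheng et al. (2024) use in their experiments.

**Theorem 3.** *For every Gaussian selection model satisfying Condition 1 and every $0<\varepsilon\le1$, there is a linear Gaussian selection-free model $Q$ with $O(\varepsilon^{-2}N\log^2N)$ edges such that*

$$e^{-\varepsilon}\Sigma_P\preceq\Sigma_Q\preceq e^{\varepsilon}\Sigma_P.\tag{2}$$

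*Consequently, $|z_P(i,j\mid A)-z_Q(i,j\mid A)|\le2\varepsilon$ for all distinct $i,j$ and all sets $A$ containing neither.*

*Conversely, for the model of Theorem 1 and $N^{-1/2}\le\varepsilon\le1/20$, every Gaussian selection-free model satisfying (2) has more than $N/(800\varepsilon^2)$ edges.*

**Proof (Intuition and Sketch).** The complete proof is in Appendix A.4. The usual method samples edges by leverage during elimination, and it fails in a prescribed order. For example, attach $N/2$ early variables to the last vertex of a very stiff chain. Each chain vertex in turn inherits $N/2$ edges of leverage close to one, so the sampling keeps them all.

We instead sparsify the finished Cholesky factor. Removing all cancellation from its rows increases its norm by a factor of only $O(\log N)$. By duality, this lets us realize the factor as a block of a positive semidefinite matrix of norm $O(\log N)$, which can then be sparsified.

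**Implications.** Consider a procedure that sees the values $z(i,j\mid A)$ only up to error $\varepsilon$. It can receive identical answers under $P$ and under the selection-free model $Q$, however many tests it makes. This is compatible with exact identifiability, since $Q$ may differ from $P$ and need not be admissible. It limits any version of identifiability that tolerates test errors and allows alternatives with $O(\varepsilon^{-2}\log^2N)$ edges per variable.

### 3.3 Cost With Higher-Order Direct Relations

Condition 1 cannot be replaced by admissibility.

**Proposition 1.** *There is $c>0$ such that, for all large $N$ and every $b>0$, some admissible Gaussian selection model with $O(N)$ edges has $\mathrm{KL}(P\|Q)>b$ for every selection-free $Q$ with fewer than $cN^2$ edges.*

This is a short consequence of the superconcentrators of Valiant (1976), proved in Appendix A.5. We include it only to mark the boundary of Theorems 2 and 3. Kelner et al. (2021) give related obstructions to sparse preconditioning.

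### 3.4 Fitting Algorithm

Given $n$ independent sequences, set $k=\lceil\sqrt{n/\log N}\rceil$. Regress each $X_t$ on the set of at most $k$ predecessors with the smallest residual sum of squares. Use the mean squared residual as its noise variance, and call the resulting model $\widehat Q$. We make no claim about running time.

**Corollary 1.** *There is an absolute constant $C_1$ such that, under Condition 1 and for $n\ge C_1\log N$, with probability at least $1-1/N$,*

$$\frac1N\,\mathrm{KL}(P\|\widehat Q)\le C_1\sqrt{\frac{\log N}{n}}.$$

The proof is in Appendix A.6. Soloff et al. (2020) obtain this rate, in a symmetrized loss, for an estimator constrained to nonnegative partial correlations. Here a plain sparse autoregression attains it with no knowledge of the selection structure.

## 4 Conclusion

For pairwise Gaussian selection, the worst-case cost of explaining the data by direct relations is $\Theta(1/k)$ nats per variable with $k$ parents. Imitating the whole covariance takes $\varepsilon^{-2}N$ edges in the worst case, up to a factor $O(\log^2N)$. We have not determined whether that factor is needed, or whether the upper bounds extend to threshold selection.

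## A Proofs

### A.1 Proof of Theorem 1

**Construction.** Put $m=\lfloor(N-1)/2\rfloor$ and $\delta=N^{-3}$, so that $N\le3m$. Before selection, let $X_1,\dots,X_m$ be independent $\mathcal N(0,\delta^{-2})$ variables, and let

$$X_{m+1}=h,\qquad X_{m+1+i}=X_{m+i}+\delta\zeta_i\quad(1\le i\le m),$$

where $h$ and the $\zeta_i$ are further independent standard Gaussians. If $N$ is even, $X_N$ is isolated. Select each pair $(X_i,X_{m+1+i})$ with $\ell=x_i-x_{m+1+i}$.

Condition 1 and both items of Definition 3 hold by inspection. The graph is a forest whose only colliders are the selection variables, so d-separation given $\mathbf S$ is separation in the forest. Conditioning on observed variables deletes them. In a Gaussian forest, a correlation is the product of the nonzero edge correlations along the connecting path. Hence the model is faithful.

**Comparison with $\delta=0$.** Write $x=(x_1,\dots,x_m)$ and $s_i=\zeta_1+\dots+\zeta_i$. After selection, $(x,h,\zeta)$ has density proportional to $e^{-q_\delta/2}$, where

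$$q_\delta=\delta^2\|x\|^2+h^2+\|\zeta\|^2+\sum_i(x_i-h-\delta s_i)^2.$$

Since $\|x\|^2\le2mq_0$ and $\|s\|^2\le m^2q_0$, the triangle inequality gives $|\sqrt{q_\delta}-\sqrt{q_0}|\le N^{-2}\sqrt{q_0}$. Passing from $q_0$ to $q_\delta$ therefore multiplies the standard deviation of each linear combination of $x$ by a factor between $(1+N^{-2})^{-1}$ and $(1-N^{-2})^{-1}$. The same then holds for conditional standard deviations. So each summand $\frac12\log(\cdot)$ of (1) with $t\le m$ changes by at most $3N^{-2}$.

Under $q_0$, we have $X_i=h+\eta_i$ with independent standard Gaussians $h,\eta_1,\dots,\eta_m$. The variance of one of these $X_i$ given $r$ others is $1+1/(r+1)$.

**Counting.** At most $N/12\le m/4$ indices have $|A_t|>12k$. So at least $m/4\ge N/12$ indices $t\in(m/2,m]$ have $|A_t|\le12k$. Put $u=1/(26k)$. For these indices, $1/(|A_t|+1)\ge2u$ and $1/t\le6/N\le u$. Each contributes to (1) at least

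$$\frac12\log\frac{1+2u}{1+u}-\frac3{N^2}\ \ge\ \frac1{56k}-\frac3{N^2}\ \ge\ \frac1{58k}.$$

The total is at least $N/(696k)$. ∎

### A.2 A Network Representation

Under Condition 1, the precision form of $(\mathbf X,\mathbf C)$ after selection is a sum of squares of linear forms in at most two variables each. Every such matrix becomes diagonally dominant after a positive rescaling of the variables (Boman et al., 2005). Schur complements preserve diagonal dominance, and our statements are invariant under rescaling. We may therefore assume that $K=\Sigma_P^{-1}$ satisfies

$$g_t:=K_{tt}-\sum_{s\ne t}|K_{st}|\ge0\quad\text{for all }t.$$

Let $\mathcal H$ be the span of $X_1,\dots,X_N$, with covariance as inner product. The innovations $\xi_t=(X_t-\mathbb E[X_t\mid X_{<t}])/\sigma_t$ form an orthonormal basis of $\mathcal H$.

To handle signs we use the double cover of Gremban (1996). Let $\Omega=\{0,\pm1,\dots,\pm N\}$, $Z_0=0$ and $Z_{\pm t}=\pm X_t$. A *network form* is $\mathcal E(f)=\sum_{\{a,b\}}w_{ab}|f(a)-f(b)|^2$, with weights $w_{ab}\ge0$ on pairs of distinct points.

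**Lemma 1.** *There are a network form $\mathcal E$ on $\Omega$ and numbers $c_{ta}\ge0$, zero unless $|a|\le t$ and $a\ne t$, with the following properties. Write $(Df)_t=\sum_ac_{ta}(f(t)-f(a))$ for $1\le t\le N$.*

*(a) $\xi_t=\sum_ac_{ta}(Z_t-Z_a)$.*

*(b) $\|Df\|^2\le\mathcal E(f)$ for every $f:\Omega\to\mathbb C$.*

*(c) For $h\in\mathcal H$, the function $f(a)=\langle Z_a,h\rangle$ has $\mathcal E(f)=2\|h\|^2$.*

*Proof.* We have

$$x^\top Kx=\sum_{s<t}|K_{st}|\big(x_s+\operatorname{sgn}(K_{st})x_t\big)^2+\sum_tg_tx_t^2.$$

For $s<t$ with $K_{st}\neq0$, put weight $|K_{st}|$ on $\{s,-\operatorname{sgn}(K_{st})t\}$ and on its mirror image under $a\mapsto-a$. Put weight $g_t$ on $\{t,0\}$ and on $\{-t,0\}$. For the odd function with $f(t)=x_t$, this gives $\mathcal E(f)=2x^\top Kx$. Taking $x_t=\langle X_t,h\rangle$ proves (c).

Set $\mathcal E_N=\mathcal E$, and obtain $\mathcal E_{t-1}$ by minimizing $\mathcal E_t$ over $f(t)$ and $f(-t)$. For $u_a\ge0$ with sum $W>0$, the star–mesh identity reads

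$$\sum_au_a|y-y_a|^2=\frac1W\Big|\sum_au_a(y-y_a)\Big|^2+\frac1W\sum_{\{a,b\}}u_au_b|y_a-y_b|^2.\tag{3}$$

It shows that each $\mathcal E_t$ is a network form. Its weights $w^t_{ab}$ are mirror symmetric. By convexity and this symmetry, odd functions have odd minimizing extensions. Hence $\mathcal E_t(f)=2x^\top K_tx$ for odd $f$, where $K_t$ is the precision matrix of $X_{\le t}$.

Put $L_t(f)=\sum_aw^t_{ta}(f(t)-f(a))$ and $W_t=\sum_aw^t_{ta}$. Differentiating in $x_t$ gives $L_t(f)=(K_tx)_t$ for odd $f$. Comparing coefficients of $x_t$ gives $\sigma_t^{-2}=(K_t)_{tt}=W_t+w^t_{t,-t}$. In particular, $0<W_t\le\sigma_t^{-2}$.

Define $c_{ta}=\sigma_tw^t_{ta}$. Then (a) is the regression identity $\xi_t=\sigma_t(K_tX_{\le t})_t$. For arbitrary $f$, applying (3) at the vertex $t$ gives

$$\mathcal E_t(f)\ \ge\ |L_t(f)|^2/W_t+\mathcal E_{t-1}(f)\ \ge\ |(Df)_t|^2+\mathcal E_{t-1}(f).$$

Summing over $t$ proves (b). ∎

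Let $\Pi$ be an orthogonal projection on $\mathcal H$. Summing (c) over an orthonormal basis of its range gives a version of Foster's resistance identity:

$$\sum_{\{a,b\}}w_{ab}\|\Pi(Z_a-Z_b)\|^2=2\operatorname{rank}\Pi.\tag{4}$$

### A.3 Proof of Theorem 2

The proof has three stages. Throughout, $\mathbb E$ refers to auxiliary randomness, and the $Z_a$ are fixed vectors of $\mathcal H$.

**Stage One: jumps across zero.** For real $f$, define

$$(Jf)_t=\sum_ac_{ta}\,|f(t)-f(a)|\,\mathbf 1\{f(t)f(a)\le0\}.$$

**Lemma 2.** $\|Jf\|\le5\sqrt{\mathcal E(f)}$.

*Proof.* For a function $g\ge0$, put $\beta_t(g)=g(t)\sum_{a:\,g(a)=0}c_{ta}$. We first show that

$$\sum_t\beta_t(g)^2\le2e\,\mathcal E(g).\tag{5}$$

We average imaginary powers, a device familiar from operator-Lipschitz estimates (Potapov & Sukochev, 2011). Let $\phi_\omega(y)=y^{1+i\omega}$ for $y>0$, and $\phi_\omega(0)=0$. This map is $\sqrt{1+\omega^2}$-Lipschitz. Take $\omega\sim\mathcal N(0,1)$. For $y,y'>0$ and $u=\log(y'/y)$,

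$$\sqrt e\;\mathbb E\big[e^{i\omega}y^{-i\omega}\phi_\omega(y')\big]=\sqrt e\,y\,e^{u}e^{-(u+1)^2/2}=y\,e^{-u^2/2}.$$

For $y'=0$ the left side vanishes, which corresponds to $u=-\infty$. So if $g(t)>0$ and $u_a=\log(g(a)/g(t))$, then

$$\sqrt e\;\mathbb E\big[e^{i\omega}g(t)^{-i\omega}(D(\phi_\omega\circ g))_t\big]=g(t)\sum_ac_{ta}\big(1-e^{-u_a^2/2}\big)\ge\beta_t(g).$$

Thus $\beta_t(g)^2\le e\,\mathbb E|(D(\phi_\omega\circ g))_t|^2$, and this is trivial when $g(t)=0$. By Lemma 1(b), the sum over $t$ is at most $e\,\mathbb E[1+\omega^2]\,\mathcal E(g)$. This proves (5).

Now write $f=f_+-f_-$ with positive and negative parts. Then

$$(Jf)_t=\begin{cases}\beta_t(f_+)+|(Df_-)_t|&\text{if }f(t)>0,\\ \beta_t(f_-)+|(Df_+)_t|&\text{if }f(t)<0,\\ |(Df_+)_t|+|(Df_-)_t|&\text{if }f(t)=0.\end{cases}$$

By (5) and Lemma 1(b), $\|Jf\|\le(1+\sqrt{2e})\big(\sqrt{\mathcal E(f_+)}+\sqrt{\mathcal E(f_-)}\big)$. Finally, $\mathcal E(f_+)+\mathcal E(f_-)\le\mathcal E(f)$ edge by edge, and $\sqrt2(1+\sqrt{2e})<5$. ∎

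**Stage Two: from jumps to distances.** Define

$$\rho(a,b)=\|Z_a-Z_b\|,\qquad\tau_t=\sum_ac_{ta}\,\rho(t,a).$$

Since $\Sigma_P$ is nonsingular, $\rho$ is a metric on $\Omega$.

**Lemma 3.** $\sum_t\tau_t^2\le10^8N$.

*Proof.* We use the random sets and radii of Bourgain (1985). The new step is to project onto the span of the sampled points, which removes the logarithmic loss of his embedding.

For $j\ge0$, let $Y^+$ and $Y^-$ be independent random subsets of $\Omega$, each containing every point independently with probability $p=2^{-j-1}$. Let $\Pi$ project onto the span of $\{Z_y:y\in Y^+\cup Y^-\}$. Put

$$F_j(a)=\min_{y\in Y^-}\|\Pi Z_a-Z_y\|-\min_{y\in Y^+}\|\Pi Z_a-Z_y\|,$$

with $F_j=0$ if either set is empty. Then $|F_j(a)-F_j(b)|\le2\|\Pi(Z_a-Z_b)\|$. By (4),

$$\mathbb E\,\mathcal E(F_j)\le8\,\mathbb E\operatorname{rank}\Pi\le16p|\Omega|\le24N\,2^{-j}.\tag{6}$$

Suppose both sets are nonempty, and let $v=\|Z_a-\Pi Z_a\|$. By Pythagoras,

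$$F_j(a)=\sqrt{\rho(a,Y^-)^2-v^2}-\sqrt{\rho(a,Y^+)^2-v^2}.$$

The map $r\mapsto\sqrt{r^2-v^2}$ has slope at least one. So $F_j(a)$ has the same sign as $\rho(a,Y^-)-\rho(a,Y^+)$ and at least the same absolute value.

We claim that for all $a\ne b$,

$$\rho(a,b)\le99\sum_{j\ge0}\mathbb E\big[|F_j(a)-F_j(b)|\,\mathbf 1\{F_j(a)F_j(b)\le0\}\big].\tag{7}$$

Let $r_j$ be the least radius at which the closed balls around $a$ and $b$ both contain at least $2^j$ points, capped at $\rho(a,b)/3$. If no such radius exists, take the cap. Then $r_0=0$, and $r_j$ increases to the cap.

Suppose $r_j<r_{j+1}$. Both closed balls of radius $r_j$ contain at least $2^j$ points. One of the two open balls of radius $r_{j+1}$ contains fewer than $2^{j+1}$ points, and by symmetry we may assume it is the one around $a$. Consider three events.

1. $\rho(a,Y^+)\le r_j$. This has probability at least $1-e^{-1/2}$.
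2. $\rho(a,Y^-)\ge r_{j+1}$. This has probability at least $(1-p)^{1/p}\ge1/4$.
3. $\rho(b,Y^-)\le\min\{r_j,\rho(b,Y^+)\}$. The union $Y^+\cup Y^-$ meets the closed $r_j$-ball around $b$ with probability at least $1-e^{-1}$. By symmetry between the two sets, this event has probability at least $(1-e^{-1})/2$.

The first event depends only on $Y^+$ near $a$, and the second only on $Y^-$ near $a$. The third depends only on the samples in the closed $r_j$-ball around $b$, which is disjoint from the balls around $a$. So the events are independent, and all three occur with probability greater than $1/33$. In that case both sets are nonempty, $F_j(a)\ge r_{j+1}-r_j$, and $F_j(b)\le0$. Summing over $j$ proves (7).

By (7), $\tau_t\le99\sum_j\mathbb E(JF_j)_t$. The triangle inequality, Lemma 2, Jensen's inequality and (6) now give

$$\|\tau\|\le495\sum_{j\ge0}\sqrt{24N\,2^{-j}}\le10^4\sqrt N.\qquad∎$$

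**Stage Three: choosing the parents.** We use Maurey's sampling argument (Pisier, 1981). Fix $t$. Draw $a_1,\dots,a_k$ independently, choosing $a$ with probability $c_{ta}\rho(t,a)/\tau_t$. Set

$$V=\frac{\tau_t}k\sum_{l=1}^k\frac{Z_t-Z_{a_l}}{\rho(t,a_l)},\qquad A=\{|a_1|,\dots,|a_k|\}\setminus\{0,t\}.$$

By Lemma 1(a), $\mathbb EV=\xi_t$. Since $V$ averages $k$ independent vectors of norm $\tau_t$, we have $\mathbb E\|V\|^2\le1+\tau_t^2/k$.

The vector $V$ equals $\alpha X_t$ plus a combination of $X_A$, for some scalar $\alpha$. Hence $\langle V,\xi_t\rangle=\alpha\sigma_t$ and $\|V\|^2\ge\alpha^2\operatorname{Var}(X_t\mid X_A)$. By Cauchy–Schwarz,

$$1=\big(\mathbb E\langle V,\xi_t\rangle\big)^2\le\mathbb E\Big[\frac{\sigma_t^2}{\operatorname{Var}(X_t\mid X_A)}\Big]\;\mathbb E\|V\|^2.$$

Some outcome $A_t$, of size at most $k$, therefore satisfies

$$\operatorname{Var}(X_t\mid X_{A_t})\le\sigma_t^2\,(1+\tau_t^2/k).\tag{8}$$

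The equality case of (1) and Lemma 3 give $\mathrm{KL}(P\|Q)\le\sum_t\tau_t^2/(2k)\le10^8N/k$. ∎

### A.4 Proof of Theorem 3

Put $L=\lceil\log_2(2N)\rceil$ and $(\Gamma f)_t=\sum_ac_{ta}|f(t)-f(a)|$.

**Lemma 4.** *For real $f$, $\|\Gamma f\|\le(L+1)\sqrt{2\,\mathcal E(f)}$.*

*Proof.* We use the dyadic argument of Rademacher and Menshov. Choose $y_0<\dots<y_{2^L}$ containing all values of $f$. For $0\le l\le L$, the intervals of level $l$ are $[y_{r2^l},y_{(r+1)2^l}]$. Let $f_I$ be $f$ clipped to the interval $I$. For any partition of $[y_0,y_{2^L}]$ into intervals,

$$\sum_I|f_I(a)-f_I(b)|=|f(a)-f(b)|.$$

In particular, $\sum_I\mathcal E(f_I)\le\mathcal E(f)$ on each level.

Fix $t$. Partition each of $[y_0,f(t)]$ and $[f(t),y_{2^L}]$ using at most one interval per level. For each interval $I$ used, $f_I(t)$ is an endpoint of $I$, so $f_I(t)-f_I(a)$ does not change sign as $a$ varies. Therefore

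$$(\Gamma f)_t=\sum_{I\text{ used}}|(Df_I)_t|\le\sum_{l=0}^L\Big(2\sum_{I\text{ of level }l}(Df_I)_t^2\Big)^{1/2}.$$

Take the Euclidean norm over $t$ and apply Lemma 1(b). ∎

**Balancing.** Let $(t,a)$ range over the pairs with $c_{ta}>0$, and put $b_{ta}=Z_t-Z_a$. Identify $\mathcal H$ isometrically with $\mathbb R^N$. For positive numbers $\lambda_{ta}$, define

$$G_1=\sum c_{ta}\lambda_{ta}\,\xi_t\xi_t^\top,\qquad G_2=\sum c_{ta}\lambda_{ta}^{-1}\,b_{ta}b_{ta}^\top.$$

We claim that some $\lambda$ gives $\|G_1\|+\|G_2\|\le\Lambda:=6(L+1)$ in operator norm.

This sum is the maximum of $\operatorname{tr}(R_1G_1)+\operatorname{tr}(R_2G_2)$ over positive semidefinite $R_1,R_2$ of trace one. The expression is continuous, convex in $\lambda$, and linear in $(R_1,R_2)$, which ranges over a compact convex set. By the minimax theorem (Sion, 1958), it suffices to bound the infimum over $\lambda$ for fixed $R_1,R_2$. That infimum is

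$$2\sum c_{ta}\sqrt{\xi_t^\top R_1\xi_t}\sqrt{b_{ta}^\top R_2b_{ta}}\ \le\ 2\Big(\sum_t\Big(\sum_ac_{ta}\sqrt{b_{ta}^\top R_2b_{ta}}\Big)^2\Big)^{1/2},$$

where we used $\sum_t\xi_t^\top R_1\xi_t=1$.

Draw $h\sim\mathcal N(0,R_2)$ and let $f(a)=\langle Z_a,h\rangle$. The inner sum on the right equals $\sqrt{\pi/2}\;\mathbb E(\Gamma f)_t$. By Lemma 1(c), $\mathbb E\,\mathcal E(f)=2$. Jensen's inequality and Lemma 4 bound the right side by $4\sqrt{\pi/2}\,(L+1)<\Lambda$. This proves the claim.

**Sparsifying.** We use the following theorem of Batson et al. (2012). Given finitely many $q_i\in\mathbb R^d$ and $0<\delta<1$, there are $s_i\ge0$, of which $O(d/\delta^2)$ are nonzero, such that

$$(1-\delta)\sum q_iq_i^\top\preceq\sum s_iq_iq_i^\top\preceq(1+\delta)\sum q_iq_i^\top.$$

Apply it with $\delta=\varepsilon/(3\Lambda)$ to the vectors

$$q_{ta}=\sqrt{c_{ta}}\,\big(\lambda_{ta}^{1/2}\xi_t,\ \lambda_{ta}^{-1/2}b_{ta}\big)\in\mathbb R^{2N}.$$

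The positive semidefinite matrix $\sum q_{ta}q_{ta}^\top$ has diagonal blocks $G_1$ and $G_2$, so its norm is at most $\Lambda$. By Lemma 1(a), its upper right block is $\sum_t\xi_t\xi_t^\top=I$. Put $\tilde\xi_t=\sum_as_{ta}c_{ta}b_{ta}$. Comparing upper right blocks gives

$$\Big\|\sum_t\xi_t\tilde\xi_t^\top-I\Big\|\le\delta\Lambda=\varepsilon/3.$$

Write $\tilde\xi_t=\sum_sU_{ts}X_s$. The matrix $U$ is lower triangular, with $O(\varepsilon^{-2}N\log^2N)$ nonzero off-diagonal entries. The Gram matrix of the $\tilde\xi_t$ is $U\Sigma_PU^\top$, and its eigenvalues lie in

$$[(1-\varepsilon/3)^2,(1+\varepsilon/3)^2]\subseteq[e^{-\varepsilon},e^\varepsilon].$$

In particular, $U$ is invertible. Let $Q$ be the law under which $U\mathbf X$ is standard Gaussian. It is a selection-free model whose edges are the nonzero off-diagonal entries of $U$. Since $U\Sigma_QU^\top=I$, it satisfies (2).

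**Partial correlations.** A Gaussian conditional variance is a minimum of variances of linear combinations. So (2) also holds for the conditional covariance matrices of $(X_i,X_j)$ given $X_A$. For $\alpha>0$, the quantity

$$\psi(\alpha)=\frac12\log\frac{\operatorname{Var}(X_i+\alpha X_j\mid X_A)}{\operatorname{Var}(X_i-\alpha X_j\mid X_A)}$$

therefore differs by at most $\varepsilon$ between $P$ and $Q$. If $r$ is the partial correlation, then $\psi(\alpha)=\operatorname{artanh}(\theta r)$ for some $\theta\in(0,1]$, and $\theta=1$ for a suitable $\alpha$. Hence the positive and negative parts of $z$ are $\sup_\alpha\psi(\alpha)_+$ and $\sup_\alpha\psi(\alpha)_-$. Each changes by at most $\varepsilon$, so $z$ changes by at most $2\varepsilon$.

**Lower bound.** We may center $Q$. By (2), the eigenvalues of $\Sigma_Q^{-1}\Sigma_P$ are $e^{u_i}$ with $|u_i|\le\varepsilon$. So

$$\mathrm{KL}(P\|Q)=\tfrac12\sum_i(e^{u_i}-1-u_i)\le\varepsilon^2N/2.$$

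Take $k=\lfloor1/(400\varepsilon^2)\rfloor$, which lies in $[1,N/400]$. If $Q$ had at most $kN$ edges, Theorem 1 would give $\mathrm{KL}(P\|Q)\ge4\varepsilon^2N/7$, a contradiction. Finally, $k\ge1/(800\varepsilon^2)$. ∎

### A.5 Proof of Proposition 1

Valiant (1976) constructs acyclic graphs of size $O(m)$, with $m$ inputs and $m$ outputs, in which any $r$ inputs and $r$ outputs are joined by $r$ vertex-disjoint paths. Let each non-input vertex, or gate, compute a weighted sum of its in-neighbors. The graph then computes a linear map $u\mapsto Mu$.

Each minor of $M$ is a nonzero polynomial in the weights, as one sees by giving weight one to the relevant paths and zero to all other edges. Fix nonzero weights for which no minor vanishes. Then any $m$ of the $2m$ coordinate forms are linearly independent on the subspace $\{(u,w):w=Mu\}$.

Start the sequence with independent standard Gaussians $U_1,\dots,U_m,W_1,\dots,W_m$. Append the gates in topological order, and then a copy $Y_j$ of each output. Immediately before each gate or copy, insert two fresh standard Gaussians. Each gate or copy equals its intended value, plus $\delta$ times its immediate predecessor, plus noise of variance $\delta^2$. Select $(W_j,Y_j)$ with $\ell=(w_j-y_j)/\delta$. The inserted variables ensure both items of Definition 3. The model has size $O(m)$, and we pad it with isolated variables to length $N=\Theta(m)$.

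Before selection, $Y=MU+\delta g$, where $g$ is Gaussian, is independent of $(U,W)$, and has a law not depending on $\delta$. After selection, the precision form of $(U,W)$ is therefore

$$\|u\|^2+\|w\|^2+\delta^{-2}(w-Mu)^\top(I+\operatorname{Cov}g)^{-1}(w-Mu).$$

As $\delta\to0$, we have $\operatorname{Var}(W_j\mid U)\to0$, and the law of $(U,W)$ tends to the standard Gaussian on $\{w=Mu\}$. The variance of $W_j$ given any $m-1$ or fewer earlier variables thus has a positive limit.

With fewer than $m^2$ edges, some $W_j$ has at most $m-1$ parents. For small $\delta$, its term in (1) exceeds $b$, for each of the finitely many choices of $j$ and parents. These strict inequalities survive a small perturbation of the parameters. Almost all linear Gaussian parameters are faithful (Spirtes et al., 2000), so the model can be taken to be admissible. ∎

### A.6 Proof of Corollary 1

Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product. Fix an $r$-dimensional subspace of $\mathcal H$ and $x>0$ with $r+x\le n$. With probability at least $1-2e^{-x}$, all $u,v$ in the subspace satisfy

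$$|\langle u,v\rangle_n-\langle u,v\rangle|\le\eta\|u\|\|v\|,\qquad\eta=O\big(\sqrt{(r+x)/n}\big)$$

(Vershynin, 2018, Theorem 4.6.1). There are at most $N^{k+1}$ subspaces $\operatorname{span}(X_t,\xi_t,X_A)$ with $A\subseteq\{1,\dots,t-1\}$ and $|A|\le k$. With probability at least $1-1/N$, the bound holds on all of them with $\eta^2=O(k\log N/n)$. For $C_1$ large enough, $\eta\le1/2$.

Write the fitted residual of $X_t$ as $\sigma_t(\xi_t+\Delta)$, and the population residual for the set in (8) as $\sigma_t(\xi_t+\Delta^*)$. Both $\Delta$ and $\Delta^*$ are orthogonal to $\xi_t$, and $\|\Delta^*\|^2\le\tau_t^2/k$. Optimality of least squares gives

$$(1-\eta)\|\Delta\|^2-2\eta\|\Delta\|\le(1+\eta)\|\Delta^*\|^2+2\eta\|\Delta^*\|.$$

Hence $\|\Delta\|^2=O(\tau_t^2/k+\eta^2)$. The fitted variance is $\theta\sigma_t^2(1+\|\Delta\|^2)$ for some $\theta$ with $|\theta-1|\le\eta$. So position $t$ contributes

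$$\tfrac12\big[\log(1+\|\Delta\|^2)+\log\theta+\theta^{-1}-1\big]=O(\tau_t^2/k+\eta^2)$$

to the divergence. By Lemma 3, the total is $O(N/k+Nk\log N/n)=O(N\sqrt{\log N/n})$. ∎
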